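\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Prob}{\mathcal{M}_{+}^{1}}
\newcommand{\tb}{\overline{\theta}}

\title[Local minimax optimality of Gibbs estimators]{Local Minimax
Optimality of Randomized Empirical Risk Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Catoni and Alquier obtained rates of convergence for Gibbs estimators
under a dimension assumption and a margin assumption. We remove the
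margin assumption and show that the rate is governed by the local minimax
risk. For any bounded loss, any model of dimension $d$ and any
distribution $P$, one draw from a Gibbs distribution does as well as the
best estimators designed for Kullback--Leibler neighborhoods of $P$, up to
a factor $\log d$, an additive term $d/N$ and a constant factor in the
sample size $N$. The temperature and the model can be selected from the
data. No estimator can avoid the term $d/N$, or bring the factor below the
order $\log d/\log\log d$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gibbs estimators are known to be optimal for the worst problem satisfying
certain assumptions. Our purpose is to find out whether they are optimal
for the problem actually at hand. We begin with the setting.

\subsection{General notations}

Let $\mathcal Z$ and $\Theta$ be standard Borel spaces, and let
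$Z_1,\dots,Z_N$ be independent observations with unknown distribution $P$
on $\mathcal Z$. The loss is a measurable function
$(\theta,z)\mapsto\ell_\theta(z)\in[0,1]$. It need not be convex or
continuous. This covers classification and, after rescaling, bounded
regression and density estimation with bounded log-densities.

\begin{dfn}[Risks]
For a distribution $Q$ on $\mathcal Z$ we put
$$R_Q(\theta)=Q(\ell_\theta),\qquad
\Ex_Q(\theta)=R_Q(\theta)-\inf_\Theta R_Q,\qquad
r_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(Z_i).$$
We write $R=R_P$, $\Ex=\Ex_P$ and $r=r_N$, and assume that $R$ has a
minimizer $\tb$, not necessarily unique.
\end{dfn}

We let $\Prob(\Theta)$ be the set of probability measures on $\Theta$,
$\K$ the Kullback--Leibler divergence and $I(U;V)$ the mutual information.
The measure $\pi_{\exp(h)}$ has density $e^h/\pi(e^h)$ with respect to
$\pi$. Estimators take their values in $\Theta$ and may be randomized.
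Probabilities and expectations include this randomization. The letter $C$
denotes numerical constants that may change from line to line.

\begin{dfn}[Dimension assumption \cite{Catoni,Alquier}]\label{dim}
A prior $\pi$ on a submodel $\Theta'\subset\Theta$ has dimension at most
$d$ if
$$\sup_{\xi>0}\ \xi\Bigl[\pi_{\exp(-\xi R)}(R)-\inf_{\Theta'}R\Bigr]\le d .$$
\end{dfn}

For instance, the uniform prior on a finite set has dimension at most
$\log|\Theta'|$. The uniform prior on a convex body of $\mathbb R^d$ has
dimension at most $d$ when $R$ is convex. See the Appendix.

\subsection{The PAC-Bayesian and local minimax points of view}

PAC-Bayesian bounds go back to McAllester \cite{McA}. Catoni
\cite{Catoni} related them to the mutual information between the sample
and the parameter, a quantity later studied in \cite{RZ,XR}, and developed
the localized priors $\pi_{\exp(-\beta R)}$. Alquier
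\cite[Theorem 3.2]{Alquier} extended Catoni's results to general bounded
losses. Under the dimension assumption and the margin assumption of Mammen
and Tsybakov \cite{MT} with exponent $\kappa$, a draw from
$\pi_{\exp(-\beta r)}$ with a data-driven $\beta$ has excess risk of order
$((d+\log\log N)/N)^{\kappa/(2\kappa-1)}$. Later work covers unbounded
losses \cite{GM}, fractional posteriors \cite{KA} and singular models
\cite{WY}, under related conditions that bear on one parameter at a time.
Chaining \cite{AB,AAV} and local complexities \cite{Kol,BM} give finer
bounds. None of these results compares the estimator, for a given model
and a given $P$, with all other estimators.

Such a comparison is the object of local minimax theory \cite{Hajek}. For
risk minimization, it has been carried out asymptotically for smooth
problems by Duchi and Ruan \cite{DR}, for convex problems in dimension one
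by Zhu, Chatterjee, Duchi and Lafferty \cite{Zhu}, and in finite samples
for smooth strongly convex problems by Jiang and Pananjady \cite{JP}. The
closest work is that of Yang and Yuan \cite{YY}. They use the same
Kullback--Leibler neighborhoods as we do, for linear losses, with the
dimension and the rescaled radius held fixed. In another direction,
two-point lower bounds are known to describe worst-case risks over convex
sets of distributions, for linear functionals \cite{DL} and, up to a
complexity factor in the sample size, for general decision problems
\cite{Chen}. We know of no earlier finite-sample comparison that holds at
every distribution for an arbitrary bounded loss and loses only a
logarithm of the dimension.

\subsection{The local minimax risk}

\begin{dfn}
For an integer $m\ge1$ and $t>0$ we put
$$\M_m(t)=\inf_{\hat\theta}\ \sup_{Q:\ m\K(Q,P)\le t}\
\E_{Q^{\otimes m}}\,\Ex_Q(\hat\theta),\qquad
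\M^*_m(t)=\sup_{u\ge t}\frac tu\,\M_m(u),$$
where the infimum is over estimators based on $m$ observations.
\end{dfn}

These estimators may depend on $P$ and $t$, so $\M_m$ is a demanding
benchmark. The envelope $\M_m^*$ is the usual one in localization, see
\cite{Kol}. We have $\M_m^*(t)=\M_m(t)$ if $\M_m(u)/u$ is nonincreasing
for $u\ge t$. In general, $\M^*_m(t)\le\varepsilon$ means that the
accuracy $\varepsilon$ is achievable at radius $t$, and deteriorates at
most linearly at larger radii.

\begin{dfn}[Minimax integral]
For $t\ge1$ we put
$$W_m(t)=\M_m^*(t)+\frac tm,\qquad
\Gamma_m(t)=W_m(1)+\int_1^tW_m(u)\,\frac{du}u .$$
\end{dfn}

Since $\M_m^*(t)=\sup_{u>0}(1\wedge t/u)\M_m(u)$, the function $W_m$ is
nondecreasing and $W_m(t)/t$ is nonincreasing. Hence $\Gamma_m$, extended
by $tW_m(1)$ on $[0,1]$, is concave, $\Gamma_m(t)/t$ is nonincreasing, and
\begin{equation}\label{gamma}
\frac tm\le W_m(t)\le\Gamma_m(t)\le(1+\log t)\,\M_m^*(t)+\frac tm,
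\qquad t\ge1.
\end{equation}

\subsection{Main tools}

We use the following standard facts. For $h$ bounded and measurable,
\begin{equation}\label{legendre}
\log\pi(e^h)=\sup_\rho\,[\rho(h)-\K(\rho,\pi)],
\end{equation}
with equality at $\rho=\pi_{\exp(h)}$. Mutual information satisfies the
data processing inequality, and
\begin{equation}\label{mi}
I(U;V)=\min_\nu\ \E\,\K\bigl(\mathrm{Law}(V\mid U),\nu\bigr),
\end{equation}
with equality at $\nu=\mathrm{Law}(V)$. If $Q$ is the average of the $n$
marginals of a distribution $\mu$ on $\mathcal Z^n$, the chain rule and
convexity give
\begin{equation}\label{tensor}
n\K(Q,P)\le\K(\mu,P^{\otimes n}).
\end{equation}
We also use $\K\le\chi^2$, and the Pinsker and Bretagnolle--Huber
inequalities $\mathrm{TV}\le\sqrt{\K/2}$ and $1-\mathrm{TV}\ge e^{-\K}/2$,
see \cite[Chapter 2]{Tsy}. The last tool is a consequence of Bousquet's
inequality \cite{Bousquet}.

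\begin{lemma}\label{bousquet}
Let $\mathcal F$ be a countable family of functions with $P(f)=0$,
$|f|\le2$ and $P(f^2)\le s^2$, and let
$T=\sup_{f\in\mathcal F}N^{-1}\sum_if(Z_i)$. With probability at least
$1-e^{-x}$,
$$T\le2\,\E T+s\sqrt{2x/N}+3x/N .$$
\end{lemma}

\subsection{A basic comparison with the margin}

\begin{dfn}[Margin modulus]
With $\sigma^2(\theta)=\mathrm{Var}_P(\ell_\theta-\ell_{\tb})$, we put
$$\Omega_m(t)=\frac tm+\sup_{\theta\in\Theta}
\Bigl[\sigma(\theta)\sqrt{t/m}-\Ex(\theta)\Bigr].$$
\end{dfn}

\begin{lemma}\label{twopoint}
If $m\K(Q,P)\le t$, then $\Ex_Q(\tb)\le\Omega_m(4t)$. In particular
$\M_m(t)\le\Omega_m(4t)$. Conversely, for $t\ge1$,
$$\Omega_m(t)\le100\,t\,\M_m(2t)+\frac{8t}m\le200\,t^2\,W_m(1).$$
\end{lemma}

A margin assumption is an upper bound on $\Omega_m$, and the classical
rates are upper bounds on $\Omega_N(d)$. By the lemma, they amount to
bounding the local minimax risk by the risk of the constant estimator
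$\tb$. Estimators that use their sample can do much better. We shall
compete with all of them.

\subsection{Main results of the paper}

Let $\pi$ have dimension at most $d\ge1$ on $\Theta$. Let
$m=\lfloor c_0N\rfloor\ge1$, where $c_0>0$ is a numerical constant. We
prove that a draw $\tilde\theta$ from $\pi_{\exp(-\beta r)}$, with
$\beta=d/\Gamma_m(d)$, satisfies
\begin{equation}\label{main}
\E R(\tilde\theta)-R(\tb)\le C\,\Gamma_m(d)
\le C\Bigl[(1+\log d)\,\M^*_m(d)+\frac dN\Bigr].
\end{equation}
So if the Gibbs estimator misses the parametric rate $d/N$ by far, every
estimator has a comparable risk, up to $\log d$, somewhere around $P$.

Section \ref{sec2} gives a PAC-Bayesian theorem in which the price of
complexity is measured by $\Gamma_m$ instead of a variance. Section
\ref{sec3} derives \eqref{main} and its version in deviation. It also
gives a procedure that selects the temperature and the model, at the cost
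of the same $\log\log N$ term as in \cite{Alquier}, and lower bounds
showing that \eqref{main} is optimal up to $\log\log d$. Proofs are
postponed to Section \ref{proofs}.

\section{PAC-Bayesian theorems in terms of the local minimax risk}
\label{sec2}

\subsection{Mutual information and overfitting}

The first result says that a parameter carrying little information on the
sample can overfit only if the problem is locally hard for every
estimator.

\begin{thm}\label{optimism}
There is a numerical constant $C_1\ge1$ with the following property. Let
$n=8m$, $S=(Z_1,\dots,Z_n)\sim P^{\otimes n}$ and $K\ge1$. Any
$\Theta$-valued random variable $U$ with $I(U;S)\le K$ satisfies
$$\E\bigl[r_n(\tb)-r_n(U)\bigr]\le C_1\Gamma_m(K).$$
\end{thm}

Here is the idea. Let $Q_U$ be the conditional law, given $U$, of an
observation picked at random in $S$; such conditional laws are also the
starting point of \cite{BZV}. On average, $Q_U$ is within divergence $K/n$
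of $P$, and the empirical risk of $U$ is its true risk under $Q_U$. We
simulate $m$ observations from $Q_U$ and give them to a locally minimax
estimator. Its output fits $S$ almost as well as $U$, the loss being a
local minimax risk. But $m$ is smaller than $n$, so the output carries at
most $K/2$ nats of information on $S$. Repeating the operation exhausts
the information, and the losses add up to $\Gamma_m(K)$.

\subsection{Change of sample size}

To control the true risk, we need to amplify the fluctuations $R-r$. This
can be traded for a reduction of the sample size.

\begin{lemma}\label{lindeberg}
Let $A\ge1$, $N\ge100A^2m$, $n=8m$ and $0<\lambda\le m$. For any
$\pi\in\Prob(\Theta)$,
$$\E\log\pi\Bigl(e^{\lambda[A(R-r)-\Ex]}\Bigr)\le
\E\log\pi\Bigl(e^{\lambda[r_n(\tb)-r_n]}\Bigr).$$
\end{lemma}

\begin{cor}\label{free}
Let $m\le N/100$, $A=\frac1{10}\sqrt{N/m}$, $D\ge1$ and
$\lambda=D/(C_1\Gamma_m(D))$. For any $\pi\in\Prob(\Theta)$,
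\begin{equation}\label{freeeq}
\E\log\pi\Bigl(e^{\lambda[A(R-r)-\Ex]}\Bigr)\le D .
\end{equation}
In particular, any estimator with $I(\hat\theta;Z_1,\dots,Z_N)\le D$
satisfies
$$\E\bigl[R(\hat\theta)-r(\hat\theta)\bigr]\le
10\sqrt{m/N}\,\bigl[\E\Ex(\hat\theta)+2C_1\Gamma_m(D)\bigr].$$
\end{cor}

\begin{proof}
By \eqref{gamma}, $\lambda\le m$. Draw $U$ from
$\pi_{\exp(-\lambda r_n)}$ and let $K=I(U;S)$, which is at most $\lambda$.
By \eqref{legendre}, \eqref{mi} and Theorem \ref{optimism}, the right-hand
side in Lemma \ref{lindeberg} is at most
$$\lambda C_1\Gamma_m(K\vee D)-K\le(K\vee D)-K\le D.$$
For the last claim, apply \eqref{legendre} with $\pi$ the law of
$\hat\theta$.
\end{proof}

The classical argument moves the expectation in \eqref{freeeq} inside the
logarithm. It then sees one parameter at a time, which is why it needs a
margin assumption.

\subsection{The PAC-Bayesian theorem}

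We put $G(\theta)=(R-r)(\theta)-(R-r)(\tb)$.

\begin{thm}\label{pac}
Let $C_0=135\,C_1$, $1\le m\le N/100$ and $\eta=C_0\sqrt{m/N}$. Let
$\pi\in\Prob(\Theta)$, $D\ge1$ and $x\ge1$. With probability at least
$1-e^{-x}$, for all $\rho\in\Prob(\Theta)$,
\begin{equation}\label{pac1}
\rho(G)\le\eta\Bigl[\rho(\Ex)
+\Gamma_m(D)\Bigl(1+\frac{\K(\rho,\pi)}D\Bigr)+\Omega_m(x)\Bigr].
\end{equation}
For each fixed $\rho$, with probability at least $1-e^{-x}$,
\begin{equation}\label{pac2}
-\rho(G)\le\eta\,[\rho(\Ex)+\Omega_m(x)].
\end{equation}
\end{thm}

The margin modulus is now evaluated at the confidence level $x$ only, and
no longer at the complexity.

\section{Application: optimal rates and model selection}\label{sec3}

We put $c_0=(8C_0)^{-2}$, so that $\eta\le1/8$ whenever $m\le c_0N$.

\subsection{A given temperature}

As in \cite{Alquier}, we fix $q\in(0,1]$ and allow any data-dependent
distribution $\rho\le q^{-1}\pi_{\exp(-\beta r)}$. An example is the Gibbs
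distribution conditioned on a neighborhood of the empirical risk minimizer
having mass at least $q$.

\begin{thm}\label{gibbs}
Let $\pi$ have dimension at most $d$ on $\Theta'$, and put
$a=\inf_{\Theta'}\Ex$. Let $1\le m\le c_0N$, $D\ge1$, $x\ge1$ and
$0<\beta\le D/(4\eta\Gamma_m(D))$. If $\tilde\theta$ is drawn from
$\rho\le q^{-1}\pi_{\exp(-\beta r)}$, then with probability at least
$1-3e^{-x}$,
$$\Ex(\tilde\theta)\le a+8\eta\,[a+\Omega_m(x)]
+\frac{D+4\bigl(d+x+\log\frac1q\bigr)}\beta .$$
\end{thm}

\begin{cor}\label{expect}
Let $\pi$ have dimension at most $d\ge1$ on $\Theta$, and let
$m=\lfloor c_0N\rfloor\ge1$. For any $0<\beta\le d/\Gamma_m(d)$, a draw
from $\pi_{\exp(-\beta r)}$ satisfies $\E\Ex(\tilde\theta)\le Cd/\beta$.
In particular, \eqref{main} holds.
\end{cor}

\begin{proof}
Take $D=d$, $a=0$ and $q=1$. By Lemma \ref{twopoint}, the bound of Theorem
\ref{gibbs} is at most $209\,x^2d/\beta$. Integrate the tail.
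\end{proof}

\begin{rmk}[Uniformity around $P$]
By \eqref{legendre}, $\K(Q',P)\le2\K(Q',Q)+\chi^2(Q,P)$. So if
$m\chi^2(Q,P)\le d$, moving the center from $P$ to $Q$ multiplies
$\M_m^*(d)$ by at most $3$. Therefore a single temperature achieves the
right-hand side of \eqref{main} simultaneously under all such $Q$ that
satisfy our assumptions.
\end{rmk}

\begin{exm}
A guarantee for any algorithm now yields one for the Gibbs estimator. Take
convex $1$-Lipschitz losses on the unit ball of $\mathbb R^d$. Stochastic
gradient descent shows that $\M_m^*\le C/\sqrt m$. So the Gibbs estimator
with a uniform prior has excess risk at most
$C[(1+\log d)/\sqrt N+d/N]$, although $\Omega_N(d)$ can be of order
$\sqrt{d/N}$. A bound of this type for empirical risk minimizers was
proved in \cite{CLY} by an argument specific to convex losses.
\end{exm}

On a finite submodel, such as a net or a set of draws from a prior, we
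need neither a temperature nor the envelope $\M^*_m$.

\begin{thm}\label{erm}
Let $\Theta'\subset\Theta$ be finite, $m=\lfloor N/400\rfloor\ge1$ and
$K=\log(8N|\Theta'|)$. Any minimizer $\hat\theta$ of $r$ on $\Theta'$
satisfies
$$\E\Ex(\hat\theta)\le2\min_{\Theta'}\Ex
+C\Bigl[\M_m(K)\log K+\frac KN\Bigr].$$
\end{thm}

\subsection{Selection algorithm}

Consider finitely or countably many submodels $\Theta_i$, with priors
$\pi^i$ and positive weights $\mu(i)$ summing to one. Let
$\mathcal G=\{1,2,4,\dots,2^{\lfloor\log_2N\rfloor}\}$. We split the data
into three independent samples, each of size $N$, with empirical risks
$r$, $r'$ and $r''$.
\begin{enumerate}
\item For each $i$ and $\beta\in\mathcal G$, use the first sample to draw
$\tilde\theta_{i,\beta}$ from
$\rho_{i,\beta}\le q^{-1}\pi^i_{\exp(-\beta r)}$.
\item For each $\beta$, let $i(\beta)$ minimize
$r'(\tilde\theta_{i,\beta})+\beta^{-1}\log(1/\mu(i))$.
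\item Let $\hat\theta$ minimize $r''$ among the
$\tilde\theta_{i(\beta),\beta}$, $\beta\in\mathcal G$.
\end{enumerate}
Ties are broken in a fixed order. The algorithm uses neither the
dimensions, nor $\Gamma_m$, nor a confidence level.

\subsection{Theoretical bound}

\begin{thm}\label{select}
Assume that $\pi^i$ has dimension at most $d_i$ on $\Theta_i$. For
$x\ge1$, put
$$a_i=\inf_{\Theta_i}\Ex,\qquad
D_i=d_i+x+\log\frac{1+\log_2N}{q\,\mu(i)} .$$
With probability at least $1-7e^{-x}$,
$$R(\hat\theta)\le\inf_i\ \inf_{1\le m\le c_0N}\Bigl\{\inf_{\Theta_i}R
+C\sqrt{\frac mN}\,\bigl[a_i+\Gamma_m(D_i)+\Omega_m(x)\bigr]\Bigr\}.$$
\end{thm}

With the single model $\Theta$ and $q=1$, integration in $x$ shows that
$\hat\theta$ satisfies \eqref{main} with $d+\log(1+\log_2N)$ in place
of $d$.

\begin{rmk}[Margin assumption]
Suppose that $\sigma^{2\kappa}\le c\,\Ex$ with $\kappa\ge1$, and put
$\alpha=\kappa/(2\kappa-1)$. Up to a constant depending on $(c,\kappa)$,
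$\Omega_m(t)$ is at most $(t/m)^\alpha+t/m$. By Lemma \ref{twopoint}, so
is $\Gamma_m(t)$, and no logarithm appears. When $D_i\le c_0N$, taking $m$
of order $\min(c_0N,D_ia_i^{-1/\alpha})$ gives a remainder of order
$$\max\Bigl\{\bigl(a_i^{1/\kappa}D_i/N\bigr)^{1/2},\
(D_i/N)^{\kappa/(2\kappa-1)}\Bigr\}.$$
This is the bound of \cite[Theorem 3.2]{Alquier}, here for identically
distributed observations.
\end{rmk}

\subsection{Lower bounds}

The next theorem shows that the logarithm, the term $d/N$ and the term
$\Omega_m(x)$ are not defects of Gibbs estimators. In (i) and (ii), the
uniform prior has dimension at most $d$ under every distribution.

\begin{thm}\label{lower}
\textup{(i)} For infinitely many $d$, there are a problem with
$\log|\Theta|\le d$ and an integer $m_0$ with the following property. For
any $N\ge m\ge m_0$ and any estimator based on $N$ observations, there is
a $P$ such that
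$$\E\Ex(\hat\theta)\ge\frac{\log d}{480\log\log d}\,\sqrt{\frac mN}\,
\Bigl[\M_m^*(d^2)+\frac{d^2}m\Bigr].$$

\textup{(ii)} For all integers $N\ge d\ge2$, there is a problem with
$\log|\Theta|\le d$ in which any estimator has
$\E\Ex(\hat\theta)\ge d/(8N)$ for some $P$ at which $\M_m(t)=0$ for all
$m$ and $t$.

\textup{(iii)} For any problem, any $P$, any $x>0$ and any estimator based
on $m$ observations, there is a $Q$ with $m\K(Q,P)\le x$ under which
$\Ex_Q(\hat\theta)\ge\frac14[\Omega_m(x)-9x/m]$ with probability at least
$e^{-8x}/4$.
\end{thm}

\section{Conclusion}

For bounded losses, randomized empirical risk minimizers adapt to the
local minimax risk at every distribution, and adaptation to the margin is
a special case of this. Up to the term $d/N$, the worst-case price of not
knowing the neighborhood lies between the orders $\log d/\log\log d$ and
$\log d$.

We have not closed this gap. We also do not know whether some estimator
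achieves \eqref{main} with $\M_m$ in place of $\M_m^*$ under the dimension
assumption alone. Finally, our bounds are not observable, and they do not
cover the unbounded losses for which \cite{Alquier} controls a truncated
risk.

\section{Proofs}\label{proofs}

We drop the index $m$ from $\M$, $W$, $\Gamma$ and $\Omega$. We repeatedly
use $e^u\le1+u+u^2$ for $|u|\le1$.

\subsection{Proof of Lemma \ref{twopoint}}\label{prooftwo}

Fix $\theta$, and put $\sigma=\sigma(\theta)$ and
$f=\ell_\theta-\ell_{\tb}-\Ex(\theta)$. Then $P(f)=0$ and $|f|\le2$, so
$\log P(e^{-sf})\le s^2\sigma^2$ for $0<s\le1/2$. If $m\K(Q,P)\le t$, then
\eqref{legendre} gives $-Q(f)\le s\sigma^2+t/(ms)$. The choice
$s=\frac12\wedge(\sqrt{t/m}/\sigma)$ yields
$$R_Q(\tb)-R_Q(\theta)=-Q(f)-\Ex(\theta)
\le2\sigma\sqrt{t/m}+4t/m-\Ex(\theta)\le\Omega(4t).$$

For the converse, let $\delta=1/(4\sqrt m)$ and
$k=\lceil4\sqrt t\,\rceil\le5\sqrt t$, so that $\sqrt{t/m}\le k\delta$. If
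$\sigma<4k\delta$, then $\sigma\sqrt{t/m}\le4k^2\delta^2\le7t/m$.
Otherwise, for $|i|\le k$, the distribution $Q_i=(1-i\delta f/\sigma)P$
has density at least $1/2$ with respect to $P$. From $\K\le\chi^2$ we get
$$m\K(Q_i,P)\le k^2/16\le2t,\qquad
m\K(Q_{i+1},Q_{i-1})\le8m\delta^2=1/2\quad(|i|<k).$$
Put $\varphi_i=\Ex_{Q_i}(\tb)\ge0$, so that $\varphi_0=0$. Since
$Q_{i+1}+Q_{i-1}=2Q_i$, every $\theta'\in\Theta$ satisfies
\begin{equation}\label{second}
\Ex_{Q_{i+1}}(\theta')+\Ex_{Q_{i-1}}(\theta')
\ge2\inf R_{Q_i}-\inf R_{Q_{i+1}}-\inf R_{Q_{i-1}}
=\varphi_{i+1}+\varphi_{i-1}-2\varphi_i .
\end{equation}
We apply Le Cam's two-point argument (compare
\cite[Proposition 3.4]{YY}). By Pinsker's inequality,
$Q_{i+1}^{\otimes m}\wedge Q_{i-1}^{\otimes m}$ has mass at least $1/2$.
Evaluate \eqref{second} at any estimator and integrate against this
measure. This gives $\varphi_{i+1}+\varphi_{i-1}-2\varphi_i\le4\M(2t)$.
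As $\varphi_0-\varphi_{-1}\le0$, summing twice gives
$$\sigma\sqrt{t/m}-\Ex(\theta)\le k\delta\sigma-\Ex(\theta)
\le\varphi_k\le2k(k+1)\M(2t)\le100\,t\,\M(2t).$$
The last inequality of the lemma follows from
$\M(2t)+2t/m\le W(2t)\le2tW(1)$. \qed

\subsection{Proof of Theorem \ref{optimism}}

For a $\Theta$-valued variable $U$, put
$$o(U)=\E[r_n(\tb)-r_n(U)],\qquad
Q_U=\frac1n\sum_{i=1}^n\mathrm{Law}(Z_i\mid U).$$
The theorem is the case $L=\infty$, $w=W$ of the following lemma.

\begin{lemma}\label{chain}
Let $n=8m$, $K\ge1$ and $L\in[8,\infty]$. Let $w$ be a nondecreasing
function on $[1,\infty)$ such that $w(t)/t$ is nonincreasing and
$w(t)\ge\M(t)+t/m$ for $1\le t\le L$. If $I(U;S)\le K$, and
$m\K(Q_U,P)\le L/8$ on $\{U\ne\tb\}$, then
$$o(U)\le C\Bigl[w(1)+\int_1^Kw(u)\frac{du}u\Bigr].$$
\end{lemma}

\begin{proof}
Fix $\xi>0$ and put $b_j=2^{-j}K$. We construct $U_0=U,U_1,\dots$ such
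that, with $\Lambda_j=m\K(Q_{U_j},P)$,
\begin{equation}\label{induc}
I(U_j;S)\le b_j,\qquad\PP(U_j\ne\tb)\le b_j,\qquad
\Lambda_j\le L/8\ \text{ on }\{U_j\ne\tb\}.
\end{equation}
These properties hold for $j=0$. Assume them for $j$. By \eqref{mi} and
\eqref{tensor},
\begin{equation}\label{radius}
\E\Lambda_j\le\frac mn\,I(U_j;S)\le\frac{b_j}8 .
\end{equation}

\emph{Construction of $U_{j+1}$.} Let $\alpha_j=\min(1/2,b_j/8)$ and
$t_j=1+\log(1/\alpha_j)$. We define a label $k$, which is a function of
$U_j$. If $U_j=\tb$ or $\Lambda_j\le t_j$, put $k=0$. Otherwise, let
$k\ge1$ be given by
$$2^{k-1}t_j<\Lambda_j\le2^kt_j.$$
Given $(S,U_j)$, draw $S'$ from $Q_{U_j}^{\otimes m}$. If $k=0$, put
$U_{j+1}=\tb$. If $k\ge1$, let $U_{j+1}$ be the output on $S'$ of an
estimator, fixed in advance for each $(j,k)$, whose risk on
$\{Q:m\K(Q,P)\le2^kt_j\}$ is at most $\M(2^kt_j)+\xi2^{-j}$. Then
$$S\longrightarrow U_j\longrightarrow(k,S')\longrightarrow U_{j+1}$$
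is a Markov chain.

\emph{The bound on the information is halved.} Let $\nu(0)=1-\alpha_j$ and
$\nu(l)=\alpha_j2^{-l}$ for $l\ge1$. We have $-\log\nu(0)\le2\alpha_j$,
and on $\{k\ge1\}$,
$$-\log\nu(k)\le kt_j\le2^{k-1}t_j<\Lambda_j.$$
Apply data processing, then \eqref{mi} with the reference measure
$\nu\otimes P^{\otimes m}$:
$$I(U_{j+1};S)\le I\bigl(U_j;(k,S')\bigr)\le\E[-\log\nu(k)]+\E\Lambda_j
\le2\alpha_j+2\,\E\Lambda_j\le b_{j+1}.$$
Next, $\PP(U_{j+1}\ne\tb)\le\PP(\Lambda_j>1)\le b_{j+1}$ by
\eqref{radius}. Finally, $Q_{U_{j+1}}=\E[Q_{U_j}\mid U_{j+1}]$ and
$\{U_{j+1}\ne\tb\}\subset\{U_j\ne\tb\}$. So the convexity of $\K$ gives
the last part of \eqref{induc} for $j+1$.

\emph{The cost of one step.} Since $U_{j+1}$ is independent of $S$ given
$U_j$,
$$o(U_j)-o(U_{j+1})=\E\bigl[R_{Q_{U_j}}(U_{j+1})-R_{Q_{U_j}}(U_j)\bigr].$$
We bound the conditional expectation of the bracket given $U_j$. It is
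zero if $U_j=\tb$. If $U_j\ne\tb$ and $k=0$, then $\Lambda_j\le t$ with
$t=t_j\wedge(L/8)\ge1$, and Lemma \ref{twopoint} bounds it by
$$\Omega(4t)\le400\,t\,w(8t)\le3200\,t_j^2\,w(1).$$
If $k\ge1$, then $1\le2^kt_j<2\Lambda_j\le L$, and it is at most
$w(2\Lambda_j)+\xi2^{-j}$.

When $b_j\ge1$, we use $t_j\le1+\log8$ and $w(s)\le w(b_j)(1+s/b_j)$. When
$b_j<1$, we use $\PP(U_j\ne\tb)\le b_j$ and $w(s)\le s\,w(1)$. With
\eqref{radius}, we obtain
$$o(U_j)-o(U_{j+1})\le\xi2^{-j}+
\begin{cases}
C\,w(b_j),&b_j\ge1,\\
C\,b_j\,[1+\log(8/b_j)]^2\,w(1),&b_j<1.
\end{cases}$$

\emph{Summation.} We have $|o(U_j)|\le\PP(U_j\ne\tb)\to0$. The terms with
$b_j<1$ add up to at most $Cw(1)$. For the others,
$$w(b_j)\le2\int_{b_j/2}^{b_j}\frac{w(u\vee1)}{u\vee1}\,du .$$
It remains to sum over $j$ and to let $\xi\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lindeberg}}

We use Lindeberg's replacement method; see \cite{CH} for comparisons of
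free energies in the same spirit. Put $X_z(\theta)=R(\theta)-\ell_\theta(z)$,
$a=\lambda/n\le1/8$ and $b=A\lambda/N\le1/100$. Split $\{1,\dots,N\}$ into
$n$ blocks $B_j$ of size at most $2N/n$, and let $Z_1',\dots,Z_n'$ be an
independent sample from $P$. In the exponent
$-\lambda\Ex+b\sum_iX_{Z_i}$, we replace each
$b\sum_{i\in B_j}X_{Z_i}$ in turn by $aX_{Z_j'}$. The final exponent is
distributed as $\lambda[R(\tb)-r_n]$, and $\E r_n(\tb)=R(\tb)$.

Conditioning on the other blocks, it is enough to prove that, for any
fixed $\rho\in\Prob(\Theta)$ and $s\le2N/n$,
\begin{equation}\label{swap}
\E\log\rho\bigl(e^{b\sum_{i\le s}X_{Z_i}}\bigr)
\le\E\log\rho\bigl(e^{aX_{Z_1}}\bigr).
\end{equation}
Neither side changes if $X_z$ is replaced by $Y_z=X_z-\rho(X_z)$. We have
$|Y_z|\le2$ and $\E Y_{Z_1}(\theta)=0$. Put $v=\E\rho(Y_{Z_1}^2)$, and
note that $sb^2\le2A^2na^2/N\le a^2/6$. Using $\log u\le u-1$, and
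$e^u-1\le2u$ on $[0,1]$, the left-hand side of \eqref{swap} is at most
$$\rho\bigl(\exp(sb^2\,\E Y_{Z_1}^2)-1\bigr)\le2sb^2v\le a^2v/3 .$$
For the right-hand side, let $\psi(t)=\log\rho(e^{tY_z})$, so that
$\psi(0)=\psi'(0)=0$. The oscillation of $Y_z$ is at most $2$. So for
$0\le t\le a$, the density of $\rho_{\exp(tY_z)}$ with respect to $\rho$
is at least $e^{-1/4}$. Since $\psi''(t)$ is the variance of $Y_z$ under
this measure, $\psi''(t)\ge e^{-1/4}\rho(Y_z^2)$. Hence
$\psi(a)\ge a^2\rho(Y_z^2)/3$, which proves \eqref{swap}. \qed

\subsection{Proof of Theorem \ref{pac}}

Take $A$ and $\lambda$ as in Corollary \ref{free}. Put
$\pi'=(\pi+\delta_{\tb})/2$ and
$p(\rho)=\rho(\Ex)+\K(\rho,\pi')/\lambda$. By \eqref{legendre} and
\eqref{freeeq}, and because $(R-r)(\tb)$ is centered,
$$F=\sup_\rho\,[A\rho(G)-p(\rho)]$$
satisfies $\E F\le D/\lambda$. The choice $\rho=\delta_{\tb}$ shows that
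$F\ge-(\log2)/\lambda$. Thus $\E F_+\le2D/\lambda$.

We now weight the process as in \cite{Massart}. Put
$$y=\frac{2D}\lambda+\Omega(x),\qquad
T=\sup_{\rho:\ p(\rho)<\infty}\ \frac y{y+p(\rho)}\,\rho(G).$$
The supremum can be restricted to a fixed countable family. Indeed, take
increasing finite algebras generating the $\sigma$-algebra of $\Theta$. By
martingale convergence, $\rho$ is a limit in total variation, with
convergence of $\K(\cdot,\pi')$, of measures whose densities are
proportional to rational step functions on these algebras.

We have $AT\le F_++y$, so $\E T\le2y/A=20\,y\sqrt{m/N}$. Each term of the
supremum is the empirical mean of a centered function bounded by $2$, with
standard deviation at most
$$\frac{y\,\rho(\sigma)}{y+p(\rho)}
\le\sqrt{\frac mx}\ \frac{y\,[\Omega(x)+\rho(\Ex)]}{y+p(\rho)}
\le y\sqrt{\frac mx}.$$
Moreover $x/N\le\Omega(x)\,m/N$. By Lemma \ref{bousquet},
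$T\le45\,y\sqrt{m/N}$ with probability at least $1-e^{-x}$. On this event,
$\rho(G)\le45\sqrt{m/N}\,[y+p(\rho)]$ for all $\rho$. Since
$\K(\rho,\pi')\le\K(\rho,\pi)+\log2$, this gives \eqref{pac1}.

For \eqref{pac2}, apply Lemma \ref{bousquet} to a single function, with
$s=\sqrt{m/x}\,[\Omega(x)+\rho(\Ex)]$. \qed

\subsection{Proof of Theorem \ref{gibbs}}

We follow the localization method of \cite{Catoni,Alquier}. Put
$\pi_0=\pi_{\exp(-\beta R)}$, $\hat\rho=\pi_{\exp(-\beta r)}$,
$h=\Ex-a$ and $y=x+\log(1/q)$. We work on the event, of probability at
least $1-2e^{-x}$, where \eqref{pac1} holds with the prior $\pi_0$ and
\eqref{pac2} holds for $\pi_0$.

Let $\nu$ satisfy $\K(\nu,\hat\rho)\le y$, and put $H=\K(\nu,\pi_0)$.
Since $\hat\rho=(\pi_0)_{\exp(\beta G)}$, Jensen's inequality gives
$$H=\K(\nu,\hat\rho)+\beta\nu(G)-\log\pi_0(e^{\beta G})
\le y+\beta\nu(G)-\beta\pi_0(G).$$
By the dimension assumption, $\beta\pi_0(h)\le d$ and
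$$\log\pi_0(e^{\beta h/2})
=\int_{\beta/2}^\beta\pi_{\exp(-\xi R)}(h)\,d\xi\le d.$$
So $\beta\nu(h)\le2H+2d$, by \eqref{legendre}. Now apply \eqref{pac1} and
\eqref{pac2}, with $\beta\eta\Gamma(D)\le D/4$:
$$H\le y+\frac{D+H}4+\eta\,(2H+3d)+2\beta\eta\,[a+\Omega(x)].$$
As $H$ is finite and $\eta\le1/8$, we get
$H\le2y+D/2+d+4\beta\eta[a+\Omega(x)]$. Therefore
$$\nu(h)\le t:=\frac{4y+D+4d}\beta+8\eta\,[a+\Omega(x)].$$
If $\hat\rho(h>t)\ge e^{-y}$, the measure $\nu=\hat\rho(\cdot\mid h>t)$
would contradict this inequality. Hence $\hat\rho(h>t)<e^{-y}$, and
$\rho(h>t)\le e^{-x}$. \qed

\subsection{Proof of Theorem \ref{erm}}

We have
$$\Ex(\hat\theta)=[2(R-r)-\Ex](\hat\theta)+2[r(\hat\theta)-R(\tb)],$$
and $\E r(\hat\theta)\le\min_{\Theta'}R$. Let $V$ minimize $r_n$ on
$\Theta'$, with $n=8m$. Lemma \ref{lindeberg}, with $A=2$, $\lambda=m$ and
the uniform prior on $\Theta'$, gives
$$\E\Ex(\hat\theta)\le2\min_{\Theta'}\Ex+\frac{\log|\Theta'|}m+o(V).$$
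Define $U$ from $V$ by replacing each value of probability less than
$e^{-K}$ by $\tb$. Then $o(V)\le o(U)+1/N$ and
$I(U;S)\le\log|\Theta'|\le K$. On $\{U\ne\tb\}$, the conditional law of
$S$ has density at most $e^K$ with respect to $P^{\otimes n}$, so
$m\K(Q_U,P)\le K/8$ by \eqref{tensor}. As $K\ge8$, Lemma \ref{chain}
applies with $L=K$ and $w(t)=\M(K)+t/m$, and gives the result. \qed

\subsection{Proof of Theorem \ref{select}}

The quantity under the infimum is deterministic, so it is enough to treat
a fixed pair $(i,m)$. Write $a=a_i$, $D=D_i$,
$$\Delta=\eta\,[a+\Gamma(D)+\Omega(x)],\qquad
\beta^*=\frac D{4\eta\Gamma(D)}\le\frac m{4\eta}\le N .$$
If $\beta^*<1$, then $\Delta>1/4$ and there is nothing to prove.
Otherwise, choose $\beta\in\mathcal G\cap(\beta^*/2,\beta^*]$. Then
$D/\beta\le8\eta\Gamma(D)$, and Theorem \ref{gibbs} gives
$\Ex(\tilde\theta_{i,\beta})\le a+40\Delta$ with probability at least
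$1-3e^{-x}$.

Steps (2) and (3) both have the following form. There are candidates
$\theta_j$, independent of the current sample, with weights $\nu(j)$.
Writing $r$ for the current empirical risk, the selected index
$\hat\jmath$ minimizes $r(\theta_j)+\beta^{-1}\log(1/\nu(j))$. A reference
index $j_0$ satisfies $\log(1/\nu(j_0))\le D$. In step (2), $\nu=\mu$ and
$j_0=i$. In step (3), $\nu$ is uniform on $\mathcal G$ and $j_0=\beta$.

Apply \eqref{pac1} with the prior $\sum_j\nu(j)\delta_{\theta_j}$, and
\eqref{pac2} to $\delta_{\theta_{j_0}}$. Since
$\eta\Gamma(D)/D\le1/\beta$, with probability at least $1-2e^{-x}$,
\begin{align*}
(1-\eta)\Ex(\theta_{\hat\jmath})
&\le r(\theta_{\hat\jmath})-r(\tb)+\frac1\beta\log\frac1{\nu(\hat\jmath)}
+\eta\,[\Gamma(D)+\Omega(x)]\\
&\le r(\theta_{j_0})-r(\tb)+\frac D\beta+\eta\,[\Gamma(D)+\Omega(x)]
\le(1+\eta)\Ex(\theta_{j_0})+9\Delta .
\end{align*}
So $\Ex(\theta_{j_0})\le a+c\Delta$ implies
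$\Ex(\theta_{\hat\jmath})\le a+(2c+14)\Delta$. Two applications give
$\Ex(\hat\theta)\le a+202\Delta$. \qed

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}[Proof of \textup{(i)}]
The parameter will be a path in a tree with $J$ levels. An estimator that
does not know $P$ errs at every level. One that knows $P$ can detect the
perturbed nodes, and makes a substantial error at one level only.

\emph{The problem.} Let $J$ be a large integer, $n_j=J^{5(j+1)}$ for
$0\le j\le J$, and $d=n_J$. Then $J\ge\log d/(6\log\log d)$. Put
$\Theta=\prod_{j=1}^J\{-1,1\}^{n_j}$, so that $\log|\Theta|\le d$. A node
of level $j\in\{1,\dots,J\}$ is a prefix $v=(s_1,\dots,s_{j-1})$ of some
$\theta=(s_1,\dots,s_J)$, and we write $n_v=n_j$. There are at most
$e^{n_{j-1}}$ nodes of level $j$. For $y=(y_v)\in\prod_v\mathbb R^{n_v}$,
put
$$[y,\theta]=\sum_{j=1}^J
\frac{\langle y_{(s_1,\dots,s_{j-1})},s_j\rangle}{n_j},
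\qquad\|y\|=\max_\theta\bigl|[y,\theta]\bigr| .$$
The Euclidean norm is denoted by $|\cdot|$. We take
$$\mathcal Z=\prod_v\{-1,1\}^{n_v},\qquad
\ell_\theta(z)=\frac12-\frac{[z,\theta]}{2J}.$$
For $h\in\mathcal Z$, let $P_h$ have independent coordinates and mean
$\delta h$, where $\delta=1/(4\sqrt N)$.

\emph{Risk of an arbitrary estimator.} Since $\max_\theta[h,\theta]=J$, we
have $\Ex_{P_h}(\theta)=\delta(J-[h,\theta])/(2J)$. Let $h$ be uniform,
and let $\bar h$ be its posterior mean given the sample. The coordinates
of $\bar h$ are independent and lie in $[-1,1]$. The expected absolute
value of each is the total variation distance between $N$ independent
signs of mean $\delta$ and $N$ independent signs of mean $-\delta$. By
Pinsker's inequality, this is at most $\sqrt{2N\delta^2}<0.36$.
Hoeffding's maximal inequality gives
$$\E[h,\hat\theta]=\E[\bar h,\hat\theta]
\le\sum_{j=1}^J\E\max_{v\text{ of level }j}\frac{\|\bar h_v\|_1}{n_j}
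\le\sum_{j=1}^J\Bigl(0.36+\sqrt{\frac{n_{j-1}}{2n_j}}\Bigr)\le\frac J2 .$$
So for some $h$,
\begin{equation}\label{global}
\E\,\Ex_{P_h}(\hat\theta)\ge\frac\delta4=\frac1{16\sqrt N}.
\end{equation}

\emph{A local estimator.} Fix $P=P_h$, and let $\bar Z$ be the mean of $m$
observations. Put $y=\sqrt m(\bar Z-\delta h)$. Call a node \emph{kept} if
$|y_v|^2>n_v(1+J^{-2})$. Let $\hat u_v=y_v$ at kept nodes and $\hat u_v=0$
elsewhere. Let $\check\theta$ maximize
$[\sqrt m\,\delta h+\hat u,\theta]$.

Suppose that the observations have law $Q$, with $m\K(Q,P)\le d^3$. Put
$u=\E y$ and $g=y-u$. Hoeffding's lemma and \eqref{legendre} give
$|u|^2\le2m\K(Q,P)\le2d^3$. Also,
\begin{equation}\label{plugin}
\Ex_Q(\check\theta)\le\frac{\|\hat u-u\|}{J\sqrt m},\qquad
\|\hat u-u\|\le\|g\|+2J .
\end{equation}

We first show that $\E\|\hat u-u\|\le3$ if $g$ is replaced by a standard
Gaussian vector and $J$ is large. Let $\mathcal A$ be the event that, for
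all $v$,
$$\bigl||g_v|^2-n_v\bigr|\le\frac{n_v}{8J^2},\qquad
|\langle g_v,u_v\rangle|\le\frac{|u_v|\sqrt{n_v}}{8J}.$$
Use the Gaussian tail bound and
$\PP(|\chi_k^2-k|>tk)\le2e^{-kt^2/8}$, valid for $0<t<1$. For
$J\ge1024$,
$$\PP(\mathcal A^c)\le4\sum_{j=1}^Je^{n_{j-1}-n_j/(512J^4)}
\le4Je^{-J^5}.$$
At each level $j$, $\max_v|g_v|^2/n_j$ has expectation at most $C$,
because there are fewer than $e^{n_j}$ nodes. So $\E\|g\|^2\le CJ^2$. By
\eqref{plugin} and the Cauchy--Schwarz inequality, the contribution of
$\mathcal A^c$ tends to zero as $J\to\infty$.

On $\mathcal A$ we have
$$\bigl||y_v|^2-n_v-|u_v|^2\bigr|\le\frac{n_v}{4J^2}+\frac{|u_v|^2}8 .$$
Hence kept nodes belong to the deterministic set
$\mathcal V=\{v:|u_v|\ge1\}$, which has at most $2d^3$ elements. The other
nodes satisfy $|u_v|^2\le2n_v/J^2$. For any path $\theta$, the terms of
$[\hat u-u,\theta]$ are of three kinds.
\begin{itemize}
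\item A node that is not kept contributes at most
$|u_v|/\sqrt{n_v}\le\sqrt2/J$ in absolute value.
\item The deepest kept node $v$ of the path contributes at most
$|g_v|/\sqrt{n_v}\le\sqrt2$.
\item Any other kept node $v'$ of the path is a strict prefix of $v$. It
contributes $\langle g_{v'},s\rangle/n_{v'}$, where $s$ is determined by
$v\in\mathcal V$ and the level of $v'$.
\end{itemize}
Over all paths, the terms of the third kind belong to a fixed family of at
most $2Jd^3$ centered Gaussian variables, each of variance at most
$1/n_1=J^{-10}$. Consequently,
$$\E\bigl[\|\hat u-u\|\mathbf 1_{\mathcal A}\bigr]
\le2\sqrt2+J^{-4}\sqrt{2\log(4Jd^3)} .$$
The last term tends to zero, and the claim follows.

Now fix such a $J$. We claim that, for the actual $g$,
$\E\|\hat u-u\|\le4$ for all large $m$, uniformly in $N\ge m$, $h$ and
$Q$. Otherwise, take a sequence of counterexamples with $m\to\infty$ along
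which $u$ converges. The space $\mathcal Z$ is finite, and by Pinsker's
inequality $Q$ tends to the uniform distribution. So $g$ tends in law to a
standard Gaussian vector, by the central limit theorem for triangular
arrays. The map $y\mapsto\hat u$ is continuous almost everywhere, and
$\|\hat u-u\|$ is bounded in $L^2$ by \eqref{plugin}. Therefore
$\E\|\hat u-u\|$ tends to its Gaussian value, which is at most $3$. This
is a contradiction.

\emph{End of the proof.} We have shown that $\M(d^3)\le4/(J\sqrt m)$ at
every $P_h$. By Hoeffding's maximal inequality, the empirical risk
minimizer gives $\M(t)\le\sqrt{d/m}$ for all $t$. Using the first bound
for $t\le d^3$ and the second for $t>d^3$, we get
$\M^*(d^2)\le4/(J\sqrt m)$. For $m$ large, it follows that
$\M^*(d^2)+d^2/m\le5/(J\sqrt m)$. Comparison with \eqref{global} proves
(i).
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
This is the classical lower bound for noiseless classification. Give mass
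$1/N$ to each of the objects $1,\dots,d$, and the remaining mass to an
object with a known label. Let $\Theta=\{0,1\}^d$ be the set of labelings,
with the $0$--$1$ loss, and let the labels be given by $\tb$. Every
$Q\ll P$ has $R_Q(\tb)=0$, so $\M$ vanishes. If $\tb$ is uniform on
$\Theta$, each unobserved object is misclassified with probability $1/2$.
The average risk is therefore at least
$\frac d{2N}(1-1/N)^N\ge\frac d{8N}$.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Put $s=\sqrt{x/m}$ and $\omega=\Omega(x)-s^2$. We may assume that
$\omega>8s^2$. Choose $\theta$ with
$s\sigma(\theta)-\Ex(\theta)\ge\omega/2$, so that $\sigma(\theta)\ge4s$.
With $f$ as in Subsection \ref{prooftwo}, put
$Q_\pm=(1\mp sf/\sigma(\theta))P$. Then $m\K(Q_\pm,P)\le x$ and
$m\K(Q_+,Q_-)\le8x$. As in \eqref{second}, every $\theta'$ satisfies
$$\Ex_{Q_+}(\theta')+\Ex_{Q_-}(\theta')\ge\Ex_{Q_+}(\tb)\ge\omega/2.$$
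By the Bretagnolle--Huber inequality, for one of the two distributions
$Q=Q_\pm$, we have $\Ex_Q(\hat\theta)\ge\omega/4$ with probability at
least $e^{-8x}/4$.
\end{proof}

\section*{Appendix: checking the dimension assumption}

We recall two known facts. Put $h=R-\inf_{\Theta'}R$ and
$\zeta(\xi)=\pi(e^{-\xi h})$.

If $\pi$ is uniform on a finite set $\Theta'$, then \eqref{legendre} gives
$$\xi\,\pi_{\exp(-\xi R)}(h)\le-\log\zeta(\xi)\le\log|\Theta'|.$$

Now let $\pi$ be uniform on a convex body $\Theta'\subset\mathbb R^d$, and
let $R$ be convex with a minimizer $\theta_0\in\Theta'$ (see \cite{KV} for
linear $R$). For $0<t<1$ we have
$h(\theta_0+t(\theta-\theta_0))\le t\,h(\theta)$. A change of variables
gives $\zeta(\xi/t)\ge t^d\zeta(\xi)$. So $\xi^d\zeta(\xi)$ is
nondecreasing, and its logarithmic derivative
$d/\xi-\pi_{\exp(-\xi R)}(h)$ is nonnegative.

\end{document}
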